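# ESTIMATION OF SPARSE JACOBIAN MATRICES BY SUBSTITUTION: THE WORST-CASE NUMBER OF EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Jacobian matrix with a known pattern and at most $\rho$ nonzeroes per row can be recovered from $\rho$ directional derivatives by solving a dense linear system for each row. We determine how many more derivatives are needed when the systems must be triangular. For matrices of order $n$, where $\rho\ge2$, $n\ge\rho^3$, and $n$ exceeds an absolute constant, the worst-case number is
$$\rho+\Theta\big(\sqrt{\rho\ln n}+\ln\rho\,\ln n\big).$$
The upper bound is attained by a fast randomized algorithm with 0–1 directions. The lower bound allows arbitrary real directions chosen with knowledge of the pattern. For large $\rho$ and $n\ge\rho^3$ we also show that block triangular systems with diagonal blocks of order at most $b\le\rho/200$ can require $\lfloor c\sqrt{\rho/b}\rfloor$ extra derivatives. All results assume exact products and exact arithmetic.

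## 1. Introduction

Differences of function values, or the forward mode of automatic differentiation, provide products $Ad$ of a Jacobian matrix $A$ with chosen vectors $d$. Each product costs about one function evaluation, so it is important to recover $A$ from few of them. If some row has $\rho$ nonzeroes, then at least $\rho$ products are needed. How close to this bound can we come if the elements of $A$ are to be computed one at a time?

Curtis, Powell, and Reid [1974] grouped columns which have no row in common. Coleman and Moré [1981] identified this with graph coloring and found their algorithms to be close to the bound $\rho$ on practical problems. In general the gap is large: the incidence matrix of a projective plane needs $\rho^2-\rho+1$ groups. Coleman and Moré also presented Eisenstat's example, in which grouping is not optimal, and they left indirect methods for later study. General direct methods are treated by Hossain and Steihaug [2003].

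Newsam and Ramsdell [1983] showed that $\rho$ products suffice if a dense system is solved for each row. Substitution lies between this approach and the direct one, since it asks for triangular systems. It was developed for Hessian matrices by Powell and Toint [1979] and Coleman and Cai [1986], and Hossain and Steihaug [2002] used it to save evaluations from a given partition of a Jacobian matrix. We do not use products with $A^T$; for these see Coleman and Verma [1998] and Musco and Ramesh [2026].

In this paper we find the worst-case cost of substitution, up to a constant factor in the *excess* over $\rho$. Put
$$\Phi(\rho,L)=\sqrt{\rho L}+L\ln\rho .$$
For matrices of order $n\ge\max(\rho^3,n_0)$, with $\rho\ge2$, the worst-case excess has order $\Phi(\rho,\ln n)$. In this range, therefore, substitution attains $(1+o(1))\rho$ on all patterns if and only if $\ln n=o(\rho/\ln\rho)$. If the columns also have at most $\rho$ nonzeroes, as in a projective plane, then $\rho+O(\sqrt{\rho\ln\rho})$ products suffice whatever the order of the matrix.

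The closest earlier results come from coding and hashing, where substitution is called peeling. Luby, Mitzenmacher, Shokrollahi, and Spielman [2001] and Walzer [2021] obtain peelable random systems with $\rho$ unknowns and $(1+\epsilon)\rho$ equations for fixed $\epsilon$. Fleischhacker, Larsen, Obremski, and Simkin [2023] obtain failure probability $e^{-L}$ with $O(\rho+L\ln L)$ equations, which would give $O(\rho+\ln n\ln\ln n)$ products here. The LT codes of Luby [2002] have an overhead of $\sqrt\rho$ times logarithmic factors. Their equations, however, are designed for one known set of unknowns, while our vectors must serve all rows at once. Square-root effects for particular random ensembles were analyzed by Amraoui, Montanari, Richardson, and Urbanke [2009]. Our lower bounds hold for every choice of vectors.

Section 2 formulates substitution as a problem on sets. Section 3 presents the algorithm and proves the upper bound (Theorem 3.5). Section 4 shows that a nearly square system which usually splits into small blocks must sometimes be singular. Section 5 adds a second obstruction and proves the lower bounds for substitution (Theorem 5.3) and block substitution (Theorem 5.4).

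The letters $c$ and $C$ denote positive absolute constants which may change from line to line, and $n_0,\rho_0,L_0$ are sufficiently large absolute constants. We write $[p]=\{1,\dots,p\}$.

## 2. Substitution and Peeling

Let $A$ be an $m$ by $n$ matrix with a known pattern, and let $X_i$ be the set of columns with a nonzero in row $i$. The products $Ad_1,\dots,Ad_p$ provide $p$ equations in the unknowns $a_{ij}$, $j\in X_i$.

The products determine $A$ by *$b$-block substitution* if, for each $i$, some $|X_i|$ of these equations can be ordered, together with the unknowns, into a nonsingular block lower triangular system whose diagonal blocks have order at most $b$. Let $\mathrm{sub}_b(A)$ be the least $p$ for which this is possible. The case $b=1$ is *substitution*, and we then write $\mathrm{sub}(A)$.

**Problem.** Find the largest value of $\mathrm{sub}(A)$ among matrices of order $n$ with at most $\rho$ nonzeroes per row.

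Call the elements of $[p]$ *slots*, and associate with column $j$ the set
$$S_j=\{\ell\in[p]:\ \text{component } j \text{ of } d_\ell \text{ is nonzero}\}.$$
Column $j$ *covers* the slots in $S_j$. It *meets* $U$ if $S_j\cap U\neq\emptyset$, and it *lies in* $V$ if $S_j\subset V$.

**Definition.** A *pivot set* for a set $X$ of columns is a nonempty set $U$ of at most $b$ slots, all covered by $X$, which is met by at most $|U|$ columns of $X$. The set $X$ is *$b$-peelable* if

(i) any $k$ columns of $X$ cover at least $k$ slots, and

(ii) every nonempty subset of $X$ has a pivot set.

For $b=1$ we say *peelable*. A pivot set is then a slot covered by exactly one column. Note that subsets of a peelable set are peelable.

**Lemma 2.1.** If the products determine $A$ by $b$-block substitution, then every $X_i$ is $b$-peelable. For $b=1$ the converse holds.

*Proof:* Condition (i) follows from nonsingularity. Given a nonempty $X'\subset X_i$, consider the first diagonal block which contains unknowns of $X'$, say $k$ of them. Its equations involve no other unknown of $X'$. Since the block is nonsingular, these $k$ columns cover at least $k$ of its slots, and the slots so covered form a pivot set.

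Conversely, if $X_i$ is peelable, we repeatedly choose a slot covered by exactly one remaining column and remove that column. The chosen equations form a triangular system with a nonzero diagonal. ∎

For example, suppose that the rows have patterns $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$. A partition needs three groups, but the sets $S_1=\{1\}$, $S_2=\{2\}$, $S_3=\{1,2\}$ show that $\mathrm{sub}(A)=2$.

## 3. A Substitution Algorithm

We choose the sets $S_j$ independently from one distribution, which is provided by the following result.

**Theorem 3.1.** Let $\rho\ge2$ and $L\ge\ln\rho$. For some $p\le\rho+C\Phi(\rho,L)$ there is a distribution on subsets of $[p]$, with mean size at most $CL$, such that $\rho$ independent samples are peelable with probability at least $1-e^{-L}$.

The construction has two parts. The *main slots* use a modification of the heavy-tailed distribution of Luby et al. [2001]. Small *banks* of further slots, with geometrically varying densities, recover randomly placed unknowns and keep the main part from stalling. The banks resemble the stacked tables of Fleischhacker et al. [2023], and their role resembles the doping of Kokalj-Filipović, Spasojević, and Soljanin [2009].

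Let
$$\eta=\sqrt{L/\rho},\qquad \epsilon=K\eta,$$
where $K$ is a large constant. It is fixed in Lemma 3.4, and until then $c$ and $C$ do not depend on it. Assume for now that $\epsilon\le1/64$. For integers $r\ge1$ put
$$\omega_r=\max(0,1-\epsilon r^{2/3}),\qquad \Omega=\sum_{r\ge1}\frac{\omega_r}{r(r+1)},\qquad q=\lceil\rho/\Omega\rceil .$$
Then $1-4\epsilon\le\Omega\le1$, so that $\rho\le q\le\rho+5\epsilon\rho+1$. For $0\le i\le\lceil\log_2\rho\rceil$ put
$$g_i=\begin{cases}2^i,&2^i<4\epsilon\rho,\\ \lceil15\epsilon\rho\,(2^i/\rho)^{1/6}\rceil,&\text{otherwise,}\end{cases}\qquad h_i=12g_i+\lceil200L\rceil .$$
There are $q$ main slots, and bank $i$ has $h_i$ slots.

**Algorithm.** For each column $j$ independently, form $S_j$ as follows.

1. Choose $D_j$ with $\mathrm{Prob}\{D_j=r+1\}=\omega_r/(\Omega r(r+1))$.
2. Include $D_j$ main slots, chosen uniformly with replacement.
3. Include each slot of bank $i$ independently with probability $2^{-i}$.

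To analyze $\rho$ such columns, we generate their sets while we peel them. The device is a two-sided form of the cut-off methods of Kim [2006] and Janson and Luczak [2007].

Give column $j$ a set of $D_j$ *stubs*, and let $M=\sum D_j$. Give each main slot an independent Poisson process of rate one on $(0,\infty)$, and call the position of a point its *height*. The $M$ lowest points belong to independent uniform slots. Step 2 can therefore be carried out by matching them with the stubs uniformly at random.

Give each stub an independent uniform *label* in $[0,1]$. Give each column an independent *extra label* $W$, with a continuous distribution on $[0,1]$ such that
$$\mathrm{Prob}\{W>x\}=\epsilon(x^{-5/3}-1),\qquad \sqrt\epsilon\le x\le1 .$$
This probability is at most $\epsilon^{1/6}\le1/2$.

A column is *live* until it is removed. The stubs and the $M$ lowest points are live until they are matched. At the start of a round, let $x$ be the largest label of either kind on a live column. The round selects one column.

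* *Main round.* If $x\ge\sqrt\epsilon$ and $x$ is the label of a stub, take the first main slot with exactly one live point. Match that point with the stub, and select the column of the stub.
* *Bank round.* If $x\ge\sqrt\epsilon$ and $x$ is an extra label, select its column. If $x<\sqrt\epsilon$, select a live column uniformly.

In either case, the unmatched stubs of the selected column are then matched in turn, each with the highest live point, and the column is removed. If a main round finds no suitable slot, the process *stalls*. We then treat this and all later rounds as bank rounds with a uniformly selected column.

A bank round also generates bank slots. Suppose that $k$ columns are live, with $2^{i-1}<k\le2^i$. We draw the entries of successive unused slots of bank $i$ until a slot is covered by exactly one live column. In that slot we interchange the entries of this column and the selected column. For the moment the banks are regarded as infinite, and unused slots are drawn at the end.

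**Lemma 3.2.** The sets generated by this process have the distribution specified by the algorithm. Moreover, mark each matched point with the label of its stub, and each higher point with a new uniform label. Then the pairs (mark, height) form a Poisson process of intensity $q$ on $[0,1]\times(0,\infty)$.

*Proof:* Within each slot, name the points which are among the $M$ lowest in a random order. Condition on the $D_j$, on the number of these points in each slot, and on the unordered sets of heights, stub labels, and extra labels. The assignments of these three sets of values to their holders are independent uniform bijections.

Expose a value when its holder is matched or removed. Each exposure asks either for the value of a specified holder or for the holder of the largest unexposed value. The answer is uniform, and the unexposed parts of the bijections remain uniform and independent. The type of each round is determined by the past.

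It follows that each matching step joins an object specified by the past to a uniform live object on the other side. In a bank round the selected column is uniform among the live columns, so the interchange does not alter the distribution of the slots drawn. Thus every step has the conditional distribution that it would have with a uniform matching and independent banks. This proves the first assertion.

Each matching step also joins a label specified by the past to a uniform live height, or a height specified by the past to a uniform live label. The induced matching of labels with heights is therefore uniform. Hence, given the heights, the marks are independent and uniform. ∎

If the process does not stall and no bank is exhausted, then each selected column is the only live column which covers some slot. The columns are then peelable.

For $\sqrt\epsilon\le x<1$, let $T(x)$ be the sum of $D_j$ over the columns all of whose labels are at most $x$. Its mean is $qx\psi(x)$, where
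$$\psi(x)=\mathrm{Prob}\{W\le x\}\,\frac{\rho}{q\Omega}\sum_{r\ge1}\frac{\omega_rx^r}{r}.$$
Write
$$u=1-x,\qquad w=\begin{cases}x,&x\le1/2,\\ \max(u,\epsilon^{3/2}),&x>1/2,\end{cases}$$
and note that
$$\epsilon w^{-2/3}\le\min(1,2x). \tag{3.1}$$

**Lemma 3.3.** For $\sqrt\epsilon\le x<1$,
$$x/5\le\psi(x)\le\ln(1/u)-\epsilon w^{-2/3}/8 .$$
Also, $\psi(x)\le2x$ if $x\le1/2$, and $\psi(x)\le1+\ln(1/w)$ if $x>1/2$.

*Proof:* The two factors before the sum lie in $[1/2,1]$, and the term $r=1$ gives the lower bound. The last two bounds follow from $\sum x^r/r=\ln(1/u)$ and from the fact that $\omega_r=0$ for $r\ge\epsilon^{-3/2}$.

If $x\le1/2$, then
$$\ln(1/u)-\psi(x)\ge x\,\mathrm{Prob}\{W>x\}\ge\epsilon x^{-2/3}/2 .$$
If $x>1/2$, then $x^r\ge1/4$ and $1-\omega_r=\epsilon r^{2/3}$ for $r\le1/w$. Hence
$$\ln(1/u)-\psi(x)\ge\frac\epsilon4\sum_{r\le1/w}r^{-1/3}\ge\epsilon w^{-2/3}/8 .\qquad∎$$

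**Lemma 3.4.** If $K$ is large enough, then with probability at least $1-e^{-L}/2$ the process does not stall and, for every $i$, at most $g_i$ rounds use bank $i$.

*Proof:* We need the following counts, each of which is binomial or Poisson.

| Count | Objects counted | Mean |
|---|---|---|
| $P(x,y)$ | points with height $\le y$ and mark $\le x$ | $qxy$ |
| $Q(x,y)$ | points with height $\le y$ and mark $>x$ | $quy$ |
| $Z(y)$ | main slots with exactly one point of height $\le y$ | $qye^{-y}$ |
| $k(x)$ | columns with all labels $\le x$ | between $\rho x^2/5$ and $\rho x^2$ |
| $g(x)$ | columns whose largest label is the extra one and lies in $[\sqrt\epsilon,x]$ | at most $5\epsilon\rho x^{1/3}$ |

The last mean is at most $\rho\int_0^xt^2\cdot\frac53\epsilon t^{-8/3}dt$, because $D_j\ge2$.

We use Bernstein's inequality (Boucheron, Lugosi, and Massart [2013], Theorem 2.10). If independent variables satisfy $\sum_j\mathrm E|\xi_j|^k\le k!\,vB^{k-2}$ for all $k\ge2$, then their sum differs from its mean by more than $C(\sqrt{vt}+Bt)$ with probability at most $2e^{-t}$. For a binomial or Poisson count with mean $\mu$, the conclusion holds with $v=\mu$ and $B=1$.

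For $T(x)$ the sum of the $k$-th moments is at most
$$C\rho\sum_{2\le r\le2\epsilon^{-3/2}}r^{k-2}x^r .$$
Since $r^{k-2}x^{r/2}\le(k-2)!\,(2/u)^{k-2}$, we may take $v=C\rho/w$ and $B=2/w$ when $x\ge1/2$. Since $x^r\le4x^22^{-r}$ when $x\le1/2$, we may then take $v=C\rho x^2$ and $B=4$.

Apply these bounds with $t=CL$ on a grid of mesh at most $\rho^{-3}$ in $\sqrt\epsilon\le x\le1$, $0\le y\le\rho$. The union bound is permitted because $L\ge\ln\rho$. Between neighboring grid points the means change by $O(1)$. All counts except $Z$ are monotone in each argument. The change in $Z$ is at most the number of points in one grid interval of heights, which we may also assume to be at most $CL$.

Thus, with probability at least $1-e^{-L}/2$, the following bounds hold throughout the range. Each count in the table, with mean $\mu$, satisfies
$$|\text{count}-\mu|\le C(\sqrt{\mu L}+L), \tag{3.2}$$
and
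$$|T(x)-qx\psi(x)|\le C\rho\eta\,xw^{-2/3}. \tag{3.3}$$
We assume (3.2) and (3.3) from now on.

Consider a round with $x\ge\sqrt\epsilon$ before which there has been no stall, and let $y$ be the height of the highest live point. The live columns are exactly those with all labels at most $x$, so there are $T(x)$ live stubs and $T(x)$ live points. These points will receive marks at most $x$. A point below $y$ which is already matched was not taken as the highest live point. It was therefore taken at the start of a main round, and its mark exceeds $x$. Consequently
$$P(x,y)=T(x), \tag{3.4}$$
and exactly $Q(x,y)$ points below $y$ are already matched. If $Z(y)>Q(x,y)$, then some slot has exactly one live point, and the round does not stall.

We first locate $y$. For $y'\le2\psi(x)$, Lemma 3.3 and (3.2) give
$$|P(x,y')-qxy'|\le C\rho\eta\,xw^{-2/3}.$$
Put $\Delta=C_1\eta w^{-2/3}$, with $C_1$ a large absolute constant. By (3.1), for large $K$ we have
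$$\Delta\le\min\{\psi(x)/2,\ \epsilon w^{-2/3}/16\}.$$
In view of (3.3), it follows that
$$P(x,\psi(x)-\Delta)<T(x)<P(x,\psi(x)+\Delta).$$
Now (3.4) and monotonicity give $|y-\psi(x)|\le\Delta$.

Let $z=ye^{-y}$. Lemma 3.3 shows that $z\ge cw$ and that $y\le\ln(1/u)-\epsilon w^{-2/3}/16$. The second inequality and (3.1) imply that $uy\le z(1-\epsilon w^{-2/3}/32)$. By (3.2),
$$Z(y)-Q(x,y)\ge\rho z\epsilon w^{-2/3}/32-C\rho\eta(\sqrt z+\eta).$$
Since $z\ge cw$ and $\eta\le w^{2/3}$, both $\sqrt z$ and $\eta$ are at most $Czw^{-2/3}$. The right side is therefore at least $\rho zw^{-2/3}\eta\,(K/32-C)$, which is positive for large $K$. Hence the process does not stall.

It remains to count the bank rounds. Both $\rho x^2$ and $\epsilon\rho x^{1/3}$ are at least $\epsilon^2\rho=K^2L$. For large $K$, (3.2) thus gives
$$\rho x^2/10\le k(x)\le2\rho x^2,\qquad g(x)\le10\epsilon\rho x^{1/3}.$$
Bank $i$ never serves more than $2^i$ rounds, so we may suppose that $2^i\ge4\epsilon\rho$. A round which uses it has more than $2\epsilon\rho\ge k(\sqrt\epsilon)$ live columns. Hence $x\ge\sqrt\epsilon$ and $k(x)\le2^i$, so that $x\le(10\cdot2^i/\rho)^{1/2}$. The bound on $g$ shows that there are at most $g_i$ such rounds. ∎

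*Proof of Theorem 3.1:* Fix $K$ as in Lemma 3.4. If $\epsilon>1/64$, omit the main slots, put $g_i=2^i$ for all $i$, and use only bank rounds with uniformly selected columns. The conclusion of Lemma 3.4 is then automatic.

When $2^{i-1}<k\le2^i$, a slot drawn from bank $i$ has exactly one live column with conditional probability $k2^{-i}(1-2^{-i})^{k-1}\ge1/6$. By Chernoff's bound, $h_i$ draws give fewer than $g_i$ successes with probability at most $e^{-4L}$. There are at most $\rho\le e^L$ banks. The total failure probability is thus at most $e^{-L}/2+e^{-3L}\le e^{-L}$.

Summing geometric series gives $\sum h_i\le C(\epsilon\rho+L\ln\rho)$, which proves the bound on $p$. Finally, $\mathrm ED_j\le C\ln\rho$ and $g_i\le C2^i$, so the mean size of $S_j$ is at most $CL$. ∎

We can now return to matrices. In the operation count below, generating a random variate counts as one operation.

**Theorem 3.5.** If $A$ has at most $\rho\ge2$ nonzeroes per row and at most $\kappa\ge1$ per column, then
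$$\mathrm{sub}(A)\le\rho+C\,\Phi(\rho,\ln(\rho\kappa)),$$
and the vectors can be chosen with components 0 and 1.

Suppose that $A$ has $m$ rows, $\tau$ nonzeroes, maximum row count $\rho$, and no zero row or column. Then at most $\rho+C\Phi(\rho,\ln(\rho m))$ suitable vectors can be found in $O(\tau\ln(\rho m))$ expected operations, and $A$ can be recovered from the products by $O(\tau\ln(\rho m))$ subtractions.

*Proof:* Use Theorem 3.1 with $L=\ln(e\rho\kappa)$. Each row fails with probability at most $1/(e\rho\kappa)$, and this event is mutually independent of the events for all but at most $\rho\kappa-1$ other rows. By the symmetric form of the local lemma (Erdős and Lovász [1975]), with positive probability no row fails.

For the second part take $L=\ln(4\rho m)$. With probability at least $1/2$, all rows are peelable and
$$\sum_i\sum_{j\in X_i}|S_j|\le C\tau L .$$
The rows can be tested in time proportional to $\tau$ plus this sum, by storing for each slot the number and the sum of the indices of the remaining columns which cover it. We repeat the sampling until both conditions hold. The same sum bounds the number of subtractions. ∎

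## 4. Properties of Peelable Systems

We now consider arbitrary sets $S_j$. The result of this section accounts for the square root in $\Phi$, and it applies to blocks as well. Put $\Lambda=1$ if $b=1$ and $\Lambda=b\ln\rho$ otherwise.

**Theorem 4.1.** Let $\rho\ge\rho_0$, $1\le b\le\rho/200$, $0\le s\le\rho/5000$, and $p=\rho+s$. For any sets $S_1,\dots,S_{2\rho}\subset[p]$, a uniformly chosen set of $\rho$ columns fails to be $b$-peelable with probability at least
$$\min\big\{\rho^{-1/2},\ c\exp(-C\Lambda(s+1)^2/\rho)\big\}.$$

The idea is to stop the elimination after a fixed fraction of the unknowns has been found. The remaining columns occupy only a few more slots than their number. We show that, at a small cost in probability, enough further columns can be placed in those slots to violate condition (i). The use of elements whose presence does not affect a process is related to the bystander argument of Wilson [2002].

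Fix an ordering of the sets of slots, and let $h=\lfloor\rho/200\rfloor$. Given a set $X$ of columns, of any size, repeatedly take the first pivot set $U_t$ of the remaining columns and remove the set $\Gamma_t$ of remaining columns which meet it. Stop as soon as at least $h$ columns have been removed. Call $X$ *regular* if this point is reached.

For regular $X$, let $O$ be the set of removed columns, let $Y=X\setminus O$, and let $V$ be the set of slots covered by $Y$. The sets $U_t$ are disjoint from each other and from $V$. Hence
$$h\le|O|\le\rho/100,\qquad |V|\le p-|O|. \tag{4.1}$$
The *state* of $X$ consists of $V$ and the sequence of pairs $(U_t,\Gamma_t)$. Note that no column of $O$ lies in $V$.

**Lemma 4.2.** For each state there is a list of requirements of the form "at least $r$ columns meet $U$," with $1\le|U|\le b$ and $r\le b+1$, with the following property. If the columns of $Y'$ lie in $V$, then $O\cup Y'$ has this state if and only if $Y'$ satisfies the requirements.

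*Proof:* First require that every slot of $V$ be covered. The set of slots covered by $Y'\cup\Gamma_t\cup\Gamma_{t+1}\cup\cdots$ then does not depend on $Y'$. Since $U_t$ is disjoint from $V$, it remains a pivot set at step $t$ and is met by the same columns.

It remains to ensure that no earlier nonempty set $U$ of at most $b$ covered slots is a pivot set at step $t$. If $U$ is met by $k$ columns of $\Gamma_t\cup\Gamma_{t+1}\cup\cdots$, this says that at least $|U|+1-k$ columns of $Y'$ meet $U$. ∎

Call a column *addable* if it lies in $V$ and does not belong to $X$. Lemma 4.2 shows that adding any set of addable columns preserves the state. Call a column of $Y$ *spare* if its deletion preserves the state. Let $f(X)$ and $R(X)$ be the numbers of addable and spare columns.

If $z\in Y$ is not spare, its deletion violates a requirement. Choose one such requirement and call its set $U_z$. Then $z$ meets $U_z$, and at most $b+1$ columns of $Y$ do so. Let $\lambda(X,U)$ be the number of addable columns which meet $U$, and put
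$$B(X)=\sum_{z\in Y\text{ not spare}}\lambda(X,U_z).$$

**Lemma 4.3.** Let $X$ be a uniform set of $\rho$ columns, and count the quantities below as zero when $X$ is not regular. Then
$$\mathrm E\,\frac{R(X)}{f(X)+1}\le1,\qquad \mathrm E\,B(X)\le C\Lambda\rho .$$

*Proof:* Pairs consisting of a regular $X$ and a spare column correspond to pairs consisting of a regular $X'$ of size $\rho-1$ and an addable column, with $f(X')=f(X)+1$. Give each pair the weight $1/f(X')$. The total weight is at most $\binom{2\rho}{\rho-1}\le\binom{2\rho}{\rho}$, which proves the first bound.

For the second, fix $U$ and integers $d,\lambda\ge0$. Consider the regular sets $X$ for which exactly $d$ columns of $Y$ meet $U$ and $\lambda(X,U)=\lambda$. Add $i=\lfloor\lambda/2\rfloor$ addable columns which meet $U$. This can be done in $\binom\lambda i\ge2^\lambda/(\lambda+1)$ ways. Since the state is preserved, each resulting set arises in at most $\binom{d+i}{d}\le(\lambda+1)^d$ ways. There are at most $\binom{2\rho}\rho$ sets of size $\rho+i$. The sets under consideration therefore have probability at most
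$$(\lambda+1)^{d+1}2^{-\lambda}. \tag{4.2}$$

If $b=1$, then $d\le2$ for each $U_z$, and each slot serves as $U_z$ for at most two columns. Summing (4.2) with weight $2\lambda$ gives $\mathrm EB(X)\le Cp$.

In general there are at most $p^b$ sets $U$, and $\lambda\le\rho$. By (4.2), except with probability $1/\rho$, every $U$ with $d\le b+1$ has $\lambda(X,U)\le Cb\ln\rho$. Since $B(X)\le\rho^2$ always, the bound follows. ∎

*Proof of Theorem 4.1:* We may assume that the failure probability is less than $\rho^{-1/2}$. Call a set $X$ of $\rho$ columns *good* if it is regular and $f(X)\ge\rho/2$. We first show that good sets have probability
$$\pi\ge1-2\rho^{-1/2}. \tag{4.3}$$

A $b$-peelable set is regular. By (i) and (4.1), its set $V$ omits at most $\rho/50$ slots, and all but at most $\rho/100$ of its columns lie in $V$. If it is not good, then fewer than three quarters of the $2\rho$ columns lie in $V$. A union bound over $V$ and the exceptional columns shows that this has probability at most
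$$(50ep/\rho)^{\rho/50}\,(100e)^{\rho/100}\,(3/4)^{0.99\rho}\le e^{-\rho/10}.$$
This proves (4.3).

Let $j=600(s+1)$, so that $j\le\rho/4$. Choose $X$ uniformly among the good sets, choose a uniform set $J$ of $j$ addable columns, and put $X^+=X\cup J$. A column $z$ which is not spare in $X$ can become spare only if some column of $J$ meets $U_z$. Hence
$$\mathrm E[R(X^+)\mid X]\le R(X)+j+jB(X)/f(X).$$
Since $f(X)\ge\rho/2$, Lemma 4.3 gives
$$\mathrm E\,\frac{R(X^+)}{f(X)+1-j}\le\frac1\pi\Big(1+\frac{4j}\rho\Big)\Big(1+\frac{C\Lambda j}\rho\Big)\le\frac1\pi\,e^{C\Lambda j/\rho}. \tag{4.4}$$

Every column of $J$ is spare in $X^+$, so a given $X^+$ arises from at most $\binom{R(X^+)}j$ pairs $(X,J)$. The number of regular sets of size $\rho+j$ is therefore at least
$$\sum_{(X,J)}\binom{R(X^+)}j^{-1}
=\pi\binom{2\rho}\rho\,\mathrm E\,\frac{\binom{f(X)}j}{\binom{R(X^+)}j}
\ge\pi\binom{2\rho}\rho\,\mathrm E\Big(\frac{f(X)+1-j}{R(X^+)}\Big)^j .$$
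Apply Jensen's inequality to $t\mapsto t^{-j}$, and use (4.4) and $\binom{2\rho}{\rho+j}\le\binom{2\rho}\rho$. We find that a uniform set of $\rho+j$ columns is regular with probability at least
$$\pi^{j+1}e^{-C\Lambda j^2/\rho}\ge c\,e^{-C\Lambda j^2/\rho}. \tag{4.5}$$
Here we used (4.3), which gives $\pi^{j+1}\ge e^{-8j/\sqrt\rho}\ge e^{-4-4j^2/\rho}$.

Finally, take a uniform set of $\rho+j$ columns and delete $j$ of them uniformly. The result is a uniform set of $\rho$ columns. Suppose that the larger set is regular. The number of deleted columns which belong to $O$ is at most $j$, and its mean is at least $jh/(\rho+j)\ge j/300$. With probability at least $1/600$ it is therefore at least $j/600=s+1$.

In that case the number of surviving columns of $Y$ is at least
$$(\rho+j-|O|)-(j-s-1)=p-|O|+1 .$$
They all lie in $V$, so by (4.1) they violate condition (i). Together with (4.5), this proves the theorem. ∎

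## 5. Worst-Case Patterns

The second term of $\Phi$ comes from small sets of columns. If two disjoint nonempty sets of columns cover the same slots, then their union is not peelable. A slot is effective at distinguishing random sets only over a bounded range of scales of their size. Averaging over scales in this way goes back at least to Alon, Bar-Noy, Linial, and Peleg [1991]. We also need to show that only the *excess* slots are available for this task.

**Theorem 5.1.** Let $N\ge\rho\ge2$, $s\ge\sqrt\rho$, and $p=\rho+s$. For any sets $S_1,\dots,S_N\subset[p]$, a uniformly chosen set of $\rho$ columns fails to be peelable with probability at least
$$\exp(-Cs/\ln\rho)-\rho^2/N .$$

*Proof:* We may assume that the failure probability is at most $1/2$. We claim that there is a set $V$ of at most $2s$ slots in which a fraction $\theta\ge\rho^{-6}$ of the columns lie.

If $s\ge\rho$, take $V=[p]$. Otherwise, the last $s$ columns removed from a peelable set avoid the first $\rho-s$ pivots, so they lie in a set of $2s$ slots. If $\theta$ is the largest fraction for a set of this size, then
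$$\frac12\le\binom p{2s}\binom\rho s\theta^s\le(4\rho^3\theta)^s,$$
and the claim follows.

Let $G_k$ be the set of slots covered by $k$ independent uniform samples from the columns which lie in $V$. Let $\nu_\ell$ be the probability that one sample covers slot $\ell$. The entropy of $G_k$ is at most
$$\sum_{\ell\in V}H\big((1-\nu_\ell)^k\big),$$
where $H$ is the binary entropy function in natural units. Since $H(e^{-t})\le2\min(\sqrt t,e^{-t/2})$, the contribution of one slot, summed over $k=1,2,4,\dots$, is at most $C$. Hence, for some power of two $k\le\rho^{1/5}$, the entropy of $G_k$ is at most $Cs/\ln\rho$. Note that $2k\le\rho$.

By Jensen's inequality, two independent copies of $G_k$ agree with probability at least $\exp(-Cs/\ln\rho)$. Now draw $2k$ independent uniform columns from $[N]$. The first $k$ and the last $k$ cover the same slots with probability at least
$$\theta^{2k}\exp(-Cs/\ln\rho).$$
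The factor $\theta^{2k}$ can be absorbed into the exponential, because $\rho^{1/5}\ln\rho\le Cs/\ln\rho$.

A repetition occurs with probability at most $\rho^2/N$. Given that there is none, the columns form a uniform set of size $2k$. Extending it to a uniform set of size $\rho$ completes the proof. ∎

The two obstructions combine as follows.

**Lemma 5.2.** There is a constant $c_0>0$ with the following property. Let $\rho\ge2$, $L\ge\max(L_0,\frac34\ln\rho)$, and $p=\rho+\lfloor c_0\Phi(\rho,L)\rfloor$. Put $N=2\rho$ if $L\le\rho/\ln^2\rho$, and $N=\lceil e^{2L}\rceil$ otherwise. For any sets $S_1,\dots,S_N\subset[p]$, a uniform set of $\rho$ columns fails to be peelable with probability greater than $e^{-L}$.

*Proof:* Let $s=p-\rho$. We choose $c_0$ small and then $L_0$ large.

If $L\le\rho/\ln^2\rho$, then $\rho\ge\rho_0$ and $s\le2c_0\sqrt{\rho L}\le\rho/5000$. Theorem 4.1 with $b=1$ gives a failure probability of at least $\min(\rho^{-1/2},ce^{-L/2})>e^{-L}$.

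Otherwise $\rho\le CL^2$ and $\sqrt\rho\le s\le2c_0L\ln\rho$. Theorem 5.1 gives a failure probability of at least $e^{-L/2}-CL^4e^{-2L}>e^{-L}$. ∎

So far the vectors have been fixed before the row is chosen. If there are enough rows, knowledge of the pattern does not help.

**Theorem 5.3.** Let $\rho\ge2$ and $n\ge\max(\rho^3,n_0)$. Among matrices of order $n$ with at most $\rho$ nonzeroes per row,
$$\rho+c\,\Phi(\rho,\ln n)\le\max_A\ \mathrm{sub}(A)\le\rho+C\,\Phi(\rho,\ln n).$$

*Proof:* The upper bound is Theorem 3.5 with $\kappa=n$.

For the lower bound apply Lemma 5.2 with $L=\frac14\ln n$. In its first case $pN\le4\rho^2\le4n^{2/3}$, and in its second case $pN\le C\sqrt n\ln^2n$. Thus $pN<n^{3/4}$.

Choose the $n$ row patterns independently and uniformly among the sets of size $\rho$ in the first $N$ columns. For fixed $S_1,\dots,S_N$, all rows are peelable with probability at most
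$$(1-n^{-1/4})^n\le\exp(-n^{3/4}).$$
There are only $2^{pN}$ choices of these sets, so some pattern is served by none of them. By Lemma 2.1, no $p$ real vectors determine that matrix by substitution. Fewer vectors cannot do so either, since zero vectors may be added. ∎

The same argument applies to blocks.

**Theorem 5.4.** Let $\rho\ge\rho_0$, $\rho^3\le n\le e^\rho$, and $1\le b\le\rho/200$. There is a matrix of order $n$ with $\rho$ nonzeroes in each row such that
$$\mathrm{sub}_b(A)\ge\rho+\left\lfloor c\sqrt{\frac{\rho\ln n}{b\ln\rho}}\right\rfloor .$$

*Proof:* Denote the integer part by $s+1$. We may assume that $s\ge0$. If $c$ is small, Theorem 4.1 applies and gives a failure probability of at least $n^{-1/4}$. Now repeat the proof of Theorem 5.3 with $N=2\rho$ and $p=\rho+s$. ∎

By repeating rows and adding zero columns, we obtain an excess of at least $\lfloor c\sqrt{\rho/b}\rfloor$ for every $n\ge\rho^3$. In particular, a block method whose excess on all these patterns is bounded by a power of $\ln\rho$ must use blocks whose order is within a power of $\ln\rho$ of $\rho$ itself.

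Our estimates also determine the number of cells in an invertible Bloom lookup table (Goodrich and Mitzenmacher [2011]) whose keys are hashed independently and listed by peeling. In particular, the extra logarithmic factor in the bound of Fleischhacker et al. [2023] cannot in general be removed.

**Corollary 5.5.** Let $\rho\ge2$ and $L\ge\max(L_0,\ln\rho)$. The least $p$ for which $\rho$ independent samples from some distribution on subsets of $[p]$ are peelable with probability at least $1-e^{-L}$ is $\rho+\Theta(\Phi(\rho,L))$.

*Proof:* The upper bound is Theorem 3.1. For the lower bound, draw $N$ independent sets, select $\rho$ of them uniformly, and apply Lemma 5.2 conditionally on the $N$ sets. ∎

## 6. Concluding Remarks

The maximum row count, which Coleman and Moré used to judge their colorings, can be approached on every pattern by subtractions alone, provided $\rho/\ln\rho$ is large compared with $\ln(\rho\kappa)$. For $n\ge\max(\rho^3,n_0)$, Theorem 5.3 gives the exact order of the worst-case excess. It also shows that, up to a constant factor in this excess, nothing is gained in the worst case by examining the pattern.

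These are worst-case statements, and the constants have not been optimized. When $\rho$ is small, or when a coloring is already close to $\rho$, the coloring remains the better choice. Substitution also propagates errors in the products, and we have proved no bound on their growth. This matters more for differences than for automatic differentiation.

Two further questions remain open. We do not know whether the dependence on $b$ in Theorem 5.4 is sharp; an excess of order $\sqrt\rho$ may persist for much larger blocks. Also, our extremal patterns have long columns, and a smaller excess may be possible when $\kappa$ is much less than $\rho$.
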